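\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Rare-Event Estimation for Large Spatial Distribution Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In the model of Blanchet, Li and Nakayama, a distribution network fails when the value of a linear program with Gaussian demands exceeds a threshold. We determine the cost of estimating the failure probability $\alpha$ when both the threshold and the number $d$ of nodes are arbitrary. Our networks lie in $\mathbb{R}^\nu$, $\nu\ge2$. They have bounded node density, short edges, routing proportional to comparable symmetric capacities, a well-conditioned and exponentially decaying covariance, and reserves bounded away from zero. Let $\ell=\log(d/\alpha)$. A conditional Monte Carlo algorithm attains any fixed relative error in time $\exp(\ell^{1-1/\nu}\,\mathrm{polylog}(d\ell))$. If the covariance has finite range and the reserves exceed a constant, a deterministic algorithm needs only time $d^{O(1)}\exp(O(\ell^{1-1/\nu}\log\ell))$. Under the randomized exponential time hypothesis, the exponent $1-1/\nu$ is optimal in both results. In the plane, the logarithm of the cost is thus governed by the square root of $\log(1/\alpha)$.
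\end{abstract}

\noindent\textit{Key words:} distribution network; linear program; rare event simulation; conditional Monte Carlo; computational complexity

\section{Introduction}

A distribution network has $d$ nodes. Every node holds a fixed supply, faces a Gaussian demand, and passes what it cannot serve to its neighbors in fixed proportions. Blanchet, Li and Nakayama \cite{bln} describe the outcome by a linear program (LP), and say that the network fails if the total demand passed on exceeds a threshold $k$. They prove that two estimators of the failure probability $\alpha$ are asymptotically optimal, so that $\alpha^{-o(1)}$ replications give a fixed relative error. In their limit the network is fixed, the supplies grow, and $k$ is of smaller order than the supplies. One overloaded node then accounts for the decay rate of $\alpha$, and the edges play no role in it. They propose a growing number of nodes as an extension.

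A power grid or a system of regional servers has many nodes, each with a limited reserve. Some node is nearly always overloaded, so conditioning on an overload gains little. A large failure may need many nodes to act together. The failure event is a union of up to $2^d$ half-spaces, and finding the most likely one can encode a maximum cut problem. The question is whether a cost of $\alpha^{-o(1)}$ is still possible without a factor exponential in $d$, and how small the $o(1)$ can be.

We answer this for networks laid out in $\mathbb{R}^\nu$, under the four assumptions of Section~\ref{sec:model}. Let $\delta$ be the desired relative error and let $\ell=\log(d/(\delta\alpha))$. Nothing is assumed about the relative sizes of $d$, $k$ and the supplies. There are four contributions.

1) For any fixed positive reserve, the equilibrium is determined locally, even on very unlikely events, outside a small set of nodes (Theorem~\ref{thm:local}).

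2) A conditional Monte Carlo (CMC) algorithm estimates $\alpha$ in time $\exp(\ell^{1-1/\nu}\,\mathrm{polylog}(d\ell/\delta))$ (Theorem~\ref{thm:cmc}). For fixed $\delta$ this is $\alpha^{-o(1)}$ times a quasi-polynomial in $d$. The algorithm uses no large deviations rate and no most likely failure mode.

3) If the covariance has finite range and the reserves exceed a constant independent of $d$, a deterministic algorithm takes time $(d/\delta)^{O(1)}\exp(O(\ell^{1-1/\nu}\log\ell))$ (Theorem~\ref{thm:det}). In the plane it handles probabilities as small as $\exp(-(\log d/\log\log d)^2)$ in polynomial time. Naive simulation in polynomial time stops at $d^{-O(1)}$.

4) Under the randomized exponential time hypothesis, no algorithm replaces $1-1/\nu$ by a smaller exponent, even for the networks in 3) (Theorem~\ref{thm:hard}).

The closest work after \cite{bln} is that of Ahn and Zheng \cite{az}, who prove asymptotic efficiency for a fixed Gaussian LP as the threshold grows. The methods of \cite{ak,omc} apply to an explicit list of half-spaces, and here that list is exponentially long. Recent high-dimensional guarantees such as \cite{wkt} rest on the local geometry of the failure set near a most likely point. We know of no earlier algorithm for this model with the guarantee in 2) or 3), and of no earlier lower bound like 4).

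Several of our tools come from elsewhere. The least-solution property of the LP is known from clearing networks \cite{en} and divisible sandpiles \cite{lmpu}, and it explains the insensitivity theorem of \cite{bln}. Trying many shifted families of cuts is Baker's idea \cite{baker}. We combine it with Finner's inequality \cite{finner} and with the mixture weights of Veach and Guibas \cite{vg}. The deterministic algorithm truncates the logarithm of a zero-free polynomial, as in \cite{barvinok,pr,hpr}. It computes the coefficients by adapting Zbarsky's method for counting self-avoiding walks \cite{zbarsky}, where the exponent $1-1/\nu$ already appears. The lower bound uses a wiring construction of the kind found in \cite{dbetal}.

Section~\ref{sec:model} gives the model and Section~\ref{sec:lp} the properties of the LP. Section~\ref{sec:local} treats locality. The algorithms are in Section~\ref{sec:alg}, the lower bound is in Section~\ref{sec:hard}, and Section~\ref{sec:final} lists what remains open. Proofs are in the appendices.

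\section{Model Description}\label{sec:model}

Let $V=\{1,\dots,d\}$. The routing matrix $A=(a_{ij})$ is stochastic and irreducible, with zero diagonal. By \emph{the chain} we mean the Markov chain with this matrix. Node $i$ has supply $s_i$ and demand $D_i=\mu_i+\xi_i$, where $\xi\sim N(0,\Sigma)$. Its \emph{reserve} is $b_i=s_i-\mu_i$ and its net demand is $r_i=\xi_i-b_i$. After the unused supplies are eliminated, the LP of \cite{bln} reads
\begin{equation}\label{eq:lp}
L=\min\{\one'x:\ x\ge r+A'x,\ x\ge0\},
\end{equation}
where a prime denotes transposition and $L=\infty$ if the LP is infeasible. For $k\ge0$ the failure probability is $\alpha=\alpha(k)=P\{L>k\}$.

Node $i$ has a location $t_i\in\mathbb{R}^\nu$, where $\nu\ge2$. Distances are in the maximum norm. A matrix has \emph{range} $w$ if its entries vanish for nodes more than $w$ apart. Fix any constant $C_0\ge1$. Our assumptions are the following.
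\begin{description}
\item[1] $A$ has range $1$, and every unit cube contains at most $C_0$ nodes.
\item[2] $a_{ij}=c_{ij}/c_i$, where $c_{ij}=c_{ji}\in\{0\}\cup[1,C_0]$ and $c_i=\sum_jc_{ij}$.
\item[3] The eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$, and $|\Sigma_{ij}|\le C_0\exp(-\|t_i-t_j\|_\infty/C_0)$.
\item[4] $b_{\min}=\min_ib_i\ge1/C_0$.
\end{description}
Edges may cross, and correlations may have either sign. Assumption 2 includes equal splitting on an undirected graph.

We write $r(S)=\sum_{i\in S}r_i$, and use $r_S$ and $A_S$ for restrictions to $S$. The letter $C$ and the constants in $O(\cdot)$ depend only on $\nu$ and $C_0$. We take $\delta\in(0,1/2]$. Since $\alpha$ is unknown, the algorithms work with a tolerance $\eps\in(0,\delta]$, and we put
\[
\kappa=\log(d/\eps),\qquad N=d\kappa/\delta .
\]
The notation $\Ot(\cdot)$ hides a factor $C(\log N)^C$.

\section{Properties of the Linear Program}\label{sec:lp}

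\subsection{The Least Solution and Its Density}

Suppose that only the nodes in $B\subseteq V$ may shed demand. Start from $x=0$ and iterate $x_i\leftarrow(r_i+\sum_ja_{ji}x_j)^+$ for $i\in B$. Call the increasing limit $x^B=x^B(r)$. When it is finite, define the net loads $z^B=(r+A'x^B)_B$, so that $x^B_i=(z^B_i)^+$ on $B$. We drop the superscript when $B=V$, and we write $S(z)=\{i:z_i>0\}$.

\begin{theorem}\label{thm:lp}\leavevmode
\begin{description}
\item[(a)] The vector $x^B$ is finite unless $B=V$ and $r(V)>0$. When finite, it is the least nonnegative vector supported on $B$ that satisfies the constraints of \eqref{eq:lp} indexed by $B$. It is increasing in $B$ and $r$, it is subadditive in $r$, and $L=\one'x$.
\item[(b)] Let $x^B$ be finite, and let $S$ be its support or a connected component of its support. Then $S\ne V$, $r(S)\ge0$ and $x^B_S=(I-A_S')^{-1}r_S$. For $\eta>0$,
\begin{equation}\label{eq:shift}
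x^B_S(r+\eta\one)\ge x^B_S(r)+\eta(I-A_S')^{-1}\one .
\end{equation}
\item[(c)] Let $\varphi_B$ be the density of $\xi_B$. On the event that $x^B$ is finite, $z^B$ has density
\begin{equation}\label{eq:density}
\varphi_B(z-A_B'z^++b_B)\,\det(I-A_{S(z)}).
\end{equation}
\item[(d)] Give the nodes outside $S$ depth $0$. Then $\det(I-A_S)=\sum\prod_{i\in S}a_{i,p(i)}$. The sum is over all ways to give each $i\in S$ a parent $p(i)\in V$ and a depth one greater than that of its parent.
\item[(e)] For $i\in S\ne V$, the ratio $\det(I-A_S)/\det(I-A_{S\setminus\{i\}})$ is the probability that the chain started at $i$ leaves $S$ before returning to $i$. Under Assumptions 1, 2 and 4 this is at least $1/(Cd)$, and in (b) we have $\sum_{i\in S}x^B_i\le C|S|^3\|\xi\|_\infty$.
\end{description}
\end{theorem}

Parts (c) and (d) replace the optimization by a product of factors that each involve at most two nodes. This lets us integrate over a region by dynamic programming. The proof is in Appendix~\ref{app:lp}.

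\subsection{Insensitivity of the Failure Probability}

\begin{theorem}\label{thm:insens}
Suppose that Assumptions 1 and 3 hold.
\begin{description}
\item[(a)] If $0\le k'\le k$ and $k-k'\le\delta/(12\sqrt{C_0d\kappa})$, then $\alpha(k')\le(1+\delta/4)(\alpha(k)+\eps)$.
\item[(b)] Let $K_0\ge0$, and replace each $b_i$ by $\min\{b_i,C(K_0+\sqrt\kappa)\}$ with $C$ large. There is an event of probability at least $1-\eps$ on which $\|\xi\|_\infty=O(\sqrt\kappa)$ and the following holds. If either the old or the new network has $\|x\|_\infty\le K_0$, then the two have the same $x$.
\end{description}
\end{theorem}

Thus we may round the loads and cap very large reserves. The proof is also in Appendix~\ref{app:lp}.

\section{Behavior of Large Networks}\label{sec:local}

When reserves are small, the overloaded nodes need not form small clusters. Even so, the load at a node depends very little on distant demands. For rare events, knowing this with high probability is not enough. We need to bound the set of exceptional nodes outside an event of probability $\eps$.

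\begin{theorem}\label{thm:local}
Suppose that Assumptions 1, 2 and 4 hold and that $d\ge C$. Let $\xi=WZ$, where $Z$ is standard normal and $W$ is symmetric, of range $w_0=\Ot(1)$, with $\|W\|^2\le2C_0$. Let $K$ and $1/\eta$ be at most $N^{O(1)}$. Then there are an integer $w=\Ot(1)$, a partition of space into cubes of side at most $w$, called blocks, a random vector $Z^\circ$ and a random set $X\subseteq V$ with the following properties. Write $z^\circ$ for the net loads when $Z$ is replaced by $Z^\circ$.
\begin{description}
\item[(a)] The blocks of $Z^\circ$ are independent, its law is at most twice the law of $Z$, and $\|Z^\circ\|_\infty\le C\sqrt\kappa$. The vector $z^\circ$ is finite and $\min_iz_i^\circ\le-1/(2C_0)$.
\item[(b)] Let $U\subseteq V$, and set to zero all blocks of $Z^\circ$ at distance more than $w$ from $U$. Then $z^\circ$ remains finite, and each $z^\circ_i$ with $i\in U$ changes by at most $\eta$.
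\item[(c)] $P\{|X|>n_X\}\le\eps$ for some $n_X=\Ot(\kappa)$. If $z$ is finite with $\|z\|_\infty\le K$, and $i\notin X$, then $|z_i-z_i^\circ|\le\eta$, and the chain started at $i$ stays in $S(z)$ for $w$ steps with probability at most $\eta$.
\end{description}
\end{theorem}

An energy estimate bounds the loads in a network with slightly smaller reserves. By \eqref{eq:shift}, this bounds the time that the chain spends among overloaded nodes, and hence the distance over which a perturbation travels. Appendix~\ref{app:local} has the details.

\section{Efficient Algorithms: Conditional Monte Carlo and Series Expansion}\label{sec:alg}

\subsection{Measuring Efficiency}\label{sec:eff}

We count the total running time, apart from a factor polynomial in the length of the rational input. It suffices to count arithmetic operations. Indeed, our algorithms evaluate sums of at most exponentially many products, each with polynomially many factors of at most exponential size. A working precision polynomial in $d$, $\ell$ and $1/\delta$ is therefore enough.

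It also suffices to produce, for a given $\eps$, an estimate with
\begin{equation}\label{eq:goal}
|\widehat\alpha-\alpha|\le\delta\alpha/2+100\eps .
\end{equation}
To see why, try $\eps=\delta,\delta^2,\delta^4,\dots$ and stop when $\widehat\alpha\ge1000\eps/\delta$. At that point \eqref{eq:goal} implies $|\widehat\alpha-\alpha|\le\delta\alpha$. We stop at the latest when $\eps\le\delta\alpha/2200$, so $\kappa=O(\ell)$ throughout. If \eqref{eq:goal} holds only with probability $0.8$, we use the median of $O(i)$ runs at stage $i$. All stages then succeed with probability at least $0.9$.

\subsection{Conditional Monte Carlo}\label{sec:cmc}

Round each $z_i\in(-K,K]$ up to a multiple $\lambda_i$ of a small mesh $h$. Let $J$ be a symmetric approximation of $\Sigma^{-1}$ with short range. In view of \eqref{eq:density}, give $\lambda$ the weight
\[
\psi(\lambda)=\frac{h^d\exp(-y'Jy/2)}{\sqrt{\det(2\pi\Sigma)}}\,\det(I-A_{S(\lambda)}),\qquad y=\lambda-A'\lambda^++b .
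\]
Let $\cE=\{\lambda:\sum_i\lambda_i^+>k\}$ and $\beta=\psi(\cE)$. Then $\alpha$ is close to $\beta_0+\beta$, where $\beta_0=P\{r(V)>0\}$ is a one-dimensional normal tail.

Take $w$ and $n_X$ from Theorem~\ref{thm:local}, and put $q=\lceil\kappa^{1/\nu}\rceil$. For $0\le j<q$, let $H_j$ be the set of points with some coordinate congruent to $10wj$ modulo $10wq$. It cuts space into boxes. Let $U_j$ be the set of nodes within distance $2w$ of $H_j$. Each node lies in at most $\nu$ of these sets.

A \emph{cut} is a pair $(j,F)$ with $F\subseteq U_j$ and $|F|\le2\nu n_X/q$. The number of cuts is $n_*=\exp(\Ot(\kappa/q))$. A cut freezes the loads on $R=U_j\setminus F$, and its conditional failure probability is
\[
T_{j,F}(\lambda)=\frac{\psi\{\widetilde\lambda\in\cE:\widetilde\lambda_R=\lambda_R\}}{\psi\{\widetilde\lambda:\widetilde\lambda_R=\lambda_R\}},
\]
with $0/0=0$. Let $M$ be the set of nodes within distance $1$ of $H_j$ and at distance more than $w$ from $F$. The cut is \emph{admissible} for $\lambda$ if, from every node of $M$, the chain stays in $S(\lambda)$ for $w$ steps with probability at most $\eta$. This condition depends only on $\lambda_R$.

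\subsubsection{Efficiency}

\begin{theorem}\label{thm:cmc}
Suppose that Assumptions 1--4 hold. There is a randomized algorithm which, for every $k\ge0$ and $\delta\in(0,1/2]$, with probability at least $0.9$ returns $\widehat\alpha$ with $|\widehat\alpha-\alpha|\le\delta\alpha$ within time
\[
\exp\big(C\,\ell^{1-1/\nu}\log^C(d\ell/\delta)\big),\qquad\ell=\log\frac{d}{\delta\alpha}.
\]
\end{theorem}

One cut alone may give a poor estimator, because failure may require unusual loads on that very cut. However, the $q$ shifts depend on nearly separate sets of demands. An event of probability $e^{-\kappa}$ cannot force all of them to be much rarer than $e^{-\kappa/q}$. So almost every failure has a cut whose frozen loads can be found by ordinary simulation, at a cost of about $e^{\kappa/q}$. The set $F$ absorbs the nodes at which locality breaks down. Integrating over a box costs about $\exp(q^{\nu-1})$, and our choice of $q$ balances the two costs. Appendix~\ref{app:cmc} contains the proof and the choices of $K$, $h$, $J$ and $\eta$.

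\subsubsection{Algorithm Implementation}

One replication consists of the following steps.
\begin{enumerate}
\item Choose a cut $(j,F)$ uniformly at random.
\item Simulate the demands from their original law, solve the LP, and round $z$ to $\lambda^0$. Return $Y=0$ if the LP is infeasible, if $z\notin(-K,K]^d$, if the cut is not admissible for $\lambda^0$, or if $T_{j,F}(\lambda^0)=0$.
\item Draw $\lambda$ from $\psi$ conditioned on $\lambda\in\cE$ and $\lambda_R=\lambda^0_R$.
\item Return $Y=n_*\big/\sum T_{j',F'}(\lambda)^{-1}$, where the sum is over all cuts admissible for $\lambda$.
\end{enumerate}
The estimate is $\beta_0$ plus the average of $\exp(\Ot(\kappa/q))$ replications. Steps 3 and 4 are carried out by dynamic programming, up to small multiplicative errors.

\subsection{Series Expansion}

With larger reserves, the dependence on $d$ becomes polynomial and no sampling is needed.

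\begin{theorem}\label{thm:det}
There is a constant $b_0=b_0(\nu,C_0)$ with the following property. Suppose that Assumptions 1 and 3 hold, that $\Sigma$ has range $1$, and that $b_{\min}\ge b_0$. Suppose also that either Assumption 2 holds or $k\le b_{\min}^{C_0}$. Then a deterministic algorithm returns $\widehat\alpha$ with $|\widehat\alpha-\alpha|\le\delta\alpha$ in time
\[
(d/\delta)^C\exp\Big(C\big(1+\ell/b_{\min}^2\big)^{1-1/\nu}\log\ell\Big).
\]
\end{theorem}

The second alternative allows any directed routing of range $1$. We compute the characteristic function of the rounded cost to an absolute error much smaller than $\alpha$, and then invert it. Inclusion--exclusion over the nodes that may shed demand gives a convergent series. We need $m=O(1+\ell/b_{\min}^2)$ terms of it, and shifted cuts produce them in time $\ell^{O(m^{1-1/\nu})}$. The proof is in Appendix~\ref{app:det}.

\section{Hard Examples}\label{sec:hard}

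The randomized exponential time hypothesis states that no bounded-error randomized algorithm decides 3-SAT instances with $n$ clauses in time $2^{o(n)}$; see \cite{ipz}.

\begin{theorem}\label{thm:hard}
Assume the randomized exponential time hypothesis. Let $\nu\ge2$, let $C_0$ be large enough, and let $\gamma<1-1/\nu$. No algorithm estimates $\alpha$ within a factor of $2$, with probability at least $0.9$, in time $\exp\big((\log(d/\alpha))^\gamma(\log d)^{O(1)}\big)$ for all networks that satisfy Assumptions 1--4. This remains true if $\Sigma$ is required to have range $1$ and $b_{\min}\ge b_0$.
\end{theorem}

In these examples, the variance of the total demand of a set of nodes records the size of a cut in a given graph. The edges of that graph are laid out as paths in $\mathbb{R}^\nu$. Appendix~\ref{app:hard} gives the construction.

\section{Final Comments}\label{sec:final}

Under Assumptions 1--4, geometry alone makes a cost subpolynomial in $1/\alpha$ possible, however complicated the failure modes are. Subject to the hypothesis of Section~\ref{sec:hard}, the optimal exponent of $\log(1/\alpha)$ is $1-1/\nu$. Three questions remain open.
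\begin{itemize}
\item Small Reserves: The bound of Theorem~\ref{thm:cmc} is quasi-polynomial in $d$, and it improves on naive simulation only when $\log(1/\alpha)$ exceeds a power of $\log d$. We do not know whether the bound of Theorem~\ref{thm:det} extends to every positive reserve. Neither theorem covers zero reserves.
\item Common Factors: Assumption 3 excludes a factor that moves all demands together, such as the weather over the whole network.
\item Implementation: These are complexity results. The constants and logarithmic factors are large, and we make no claim about practical running times.
\end{itemize}

\appendix

\section{Proofs of Theorems \ref{thm:lp} and \ref{thm:insens}}\label{app:lp}

\begin{proof}[Proof of Theorem \ref{thm:lp}]
(a) The iterates stay below every feasible vector, and a finite limit is feasible. For $B\ne V$, irreducibility gives $A_B$ spectral radius less than $1$, so the limit is finite. For $B=V$, the LP is feasible exactly when $r(V)\le0$ \cite[Theorem 1]{bln}. Restrictions and sums of feasible vectors are feasible for the corresponding problems, and lowering $r$ preserves feasibility. This gives the remaining claims.

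(b) If the support were $V$, we could subtract a small multiple of the stationary distribution and stay feasible. On $S$ we have $x^B_S=r_S+A_S'x^B_S$. Summing the coordinates gives $r(S)\ge0$. The vector $\widetilde x=x^B(r+\eta\one)$ satisfies $\widetilde x_S\ge r_S+\eta\one+A_S'\widetilde x_S$. Iterating this inequality gives \eqref{eq:shift}.

(c) Take $z\in\mathbb{R}^B$ with $S=S(z)\ne V$, and put $r_B=z-A_B'z^+$. Then $z^+$ is feasible, so $v=z^+-x^B\ge0$. This vector is supported on $S$ and satisfies $v_S\le A_S'v_S$, so $v=0$. Thus $z\mapsto z-A_B'z^+$ inverts $r_B\mapsto z^B$. It is linear on each orthant, with Jacobian $\det(I-A_S)>0$. For $S=V$ the determinant vanishes, as it should.

(d) Depths exist exactly when the parent map has no cycle in $S$, and they are then unique. So (d) is the directed matrix-tree theorem.

(e) By Cramer's rule the ratio is $1/g_S(i,i)$, where $g_S=(I-A_S)^{-1}$. This is the stated escape probability. Under Assumption 2, $g_S(i,j)/c_j$ is at most the effective resistance from $i$ to $V\setminus S$ \cite[Chapter 2]{lp}, which is at most $|S|$. Hence $g_S(i,j)\le C|S|$. Both bounds follow, since $r\le\xi$.
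\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:insens}]
(a) Put $\eta=k-k'$. By \eqref{eq:shift}, $L(r)>k'$ implies $L(r+\eta\one)>k$. Apply H\"older's inequality with exponent $n=16\kappa/\delta$ to the likelihood ratio of this shift. We get
\[
\alpha(k')\le\alpha(k)^{1-1/n}\exp(n\eta^2C_0d/2)\le(\alpha(k)+\eps)\,e^{\delta/16}e^{\delta/16}.
\]

(b) With probability at least $1-\eps$ we have $\|\xi\|_\infty=O(\sqrt\kappa)$. Suppose that the solution $x$ of one network is bounded by $K_0$. At each node whose reserve was changed, $r_i+(A'x)_i<0$ in both networks. So $x$ is feasible for the other network, whose solution is then at most $x$ and is also bounded by $K_0$. Exchanging the two networks gives equality.
\end{proof}

\section{Proof of Theorem \ref{thm:local}}\label{app:local}

\begin{proof}
Put $\bar b=1/C_0$, $\Lambda=C\sqrt{\log d}$ with $C$ large, and $g=\lceil(2^{\nu+2}\Lambda/\bar b)^2\rceil$. Since $d$ is large, $d\ge g$. Degrees are bounded, so by cutting a spanning tree we can partition $V$ into connected \emph{pieces} with between $g$ and $Cg$ nodes each. Choose the block side $\Ot(1)$ larger than the diameter of the support of $W\one_\Pi$ for every piece $\Pi$. Each such support then meets at most $2^\nu$ blocks.

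Call a block $Q$ \emph{good} if $|Z_i|\le\Lambda$ for all $i\in Q$ and
\[
\Big|\sum_{i\in Q}(W\one_\Pi)_iZ_i\Big|\le\Lambda\sqrt{|\Pi|}\quad\text{for every piece }\Pi .
\]
Each block is bad with probability at most $d^{-4}$, and a block of zeros is good. Obtain $Z^\circ$ by replacing each bad block with an independent draw conditioned to be good. Its law is that of $Z$ conditioned on all blocks being good, an event of probability at least $1/2$.

If $\xi^\circ$ is $W$ times a vector with only good blocks, then
\begin{equation}\label{eq:regular}
\|\xi^\circ\|_\infty\le\Lambda_1=\Ot(1),\qquad\xi^\circ(\Pi)\le\bar b|\Pi|/4\quad\text{for every piece }\Pi .
\end{equation}
In that case $r(V)\le-3\bar bd/4$, so the LP is feasible. Since $r(V)=\sum_i\min\{z_i,0\}$, part (a) follows.

\emph{Step 1: bounded loads.} We claim that \eqref{eq:regular} implies
\begin{equation}\label{eq:bounded}
\|x(\xi^\circ-\tfrac{\bar b}2\one)\|_\infty\le w_1=\Ot(1).
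\end{equation}
We use a level-set argument of De Giorgi type. For this solution put $u_i=x_i/c_i$, and for $\theta\ge0$ put $v=(u-\theta)^+$. Wherever $v_i>0$ we have $\sum_jc_{ij}(u_i-u_j)=\xi_i^\circ-\bar b/2$. Multiplying by $v_i$ and summing gives
\[
\sum_{\text{edges }ij}(v_i-v_j)^2\le\sum_iv_i\xi_i^\circ-\frac{\bar b}2\sum_iv_i .
\]
Let $\mathcal D_\Pi$ be the part of the left side that comes from edges inside $\Pi$. The oscillation of $v$ on $\Pi$ is at most $(|\Pi|\mathcal D_\Pi)^{1/2}$. Splitting $v$ on $\Pi$ into its minimum and the remainder, we obtain
\[
\sum_{i\in\Pi}v_i\xi_i^\circ\le\frac{\bar b}4\sum_{i\in\Pi}v_i+\Lambda_1|\Pi|^{3/2}\mathcal D_\Pi^{1/2}
\le\frac{\bar b}4\sum_{i\in\Pi}v_i+\mathcal D_\Pi+\Lambda_1^2|\Pi|^3 .
\]
Sum over the pieces on which $v$ is not identically zero. This gives $\sum_iv_i\le w_2\,\#\{i:v_i>0\}$ with $w_2=\Ot(1)$. So $f(\theta)=\sum_i(u_i-\theta)^+$ satisfies $f(0)\le w_2d$, and $f\le-w_2\,df/d\theta$ almost everywhere. Hence $f(w_2\log d)\le w_2$ and $\max_iu_i\le w_2(1+\log d)$. This proves \eqref{eq:bounded}.

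\emph{Step 2: quick exit.} Let $\xi$ be a vector for which $z$ is finite, let $\xi^\circ$ satisfy \eqref{eq:regular}, and put $y_i=|\xi_i-\xi_i^\circ|$. Let $X_0$ be the support of $x(y-\frac{\bar b}4\one)$, or $V$ if that vector is not finite. By Theorem~\ref{thm:lp}(a,b), $|X_0|\le4y(V)/\bar b$. Now
\[
r+\tfrac{\bar b}4\one\le(\xi^\circ-\tfrac{\bar b}2\one)+(y-\tfrac{\bar b}4\one).
\]
Monotonicity, subadditivity and \eqref{eq:bounded} give $x_i(r+\frac{\bar b}4\one)\le w_1$ for $i\notin X_0$.

Let $S=S(z)$. By \eqref{eq:shift}, $\sum_jg_S(j,i)\le4w_1/\bar b$ for $i\in S\setminus X_0$. Since $c_jg_S(j,i)=c_ig_S(i,j)$, the expected exit time of the chain from $S$ is at most $Cw_1$ from every such $i$. By Markov's inequality, each stretch of $\lceil2Cw_1\rceil$ steps that starts outside $X_0$ leaves $S$ with probability at least $1/2$.

Put $\eta_1=\eta/(C(K+w_1))$. It follows that there is $n_0=\Ot(1)$ such that the chain, started at distance more than $n_0$ from $X_0$, stays in $S$ for $n_0$ steps with probability at most $\eta_1$. If $\xi$ itself satisfies \eqref{eq:regular}, we may take $X_0=\emptyset$.

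\emph{Step 3: comparison.} Let $x$ and $\widetilde x$ be finite solutions for net demands $r$ and $\widetilde r$. Put $u_i=(x_i-\widetilde x_i)^+/c_i$. This vector vanishes outside the support $S$ of $x$. Wherever $r_i=\widetilde r_i$, the constraints give $u_i\le\sum_ja_{ij}u_j$. Suppose that $r=\widetilde r$ within distance $n_0$ of $i$. By iteration, $u_i$ is at most $\|x\|_\infty$ times the probability that the chain from $i$ stays in $S$ for $n_0$ steps.

Let $w=\Ot(1)$ be any integer at least $n_0+w_0+1$ plus the block side. Take $X_0$ from Step 2 with $\xi=WZ$ and $\xi^\circ=WZ^\circ$. Let $X$ be the set of nodes within distance $w$ of $X_0$ or of a bad block. Apply Step 2 and the comparison, in both directions, at the neighbors of $i$. Since $z_i=r_i+\sum_ja_{ji}x_j$, this proves (b) and the second assertion of (c).

\emph{Step 4: the size of $X$.} Put $Y_Q=I\{Q\text{ is bad}\}(1+\max_{i\in Q}|Z_i|)$. Both $y(V)$ and the number of bad blocks are at most $\Ot(1)\sum_QY_Q$, and hence so is $|X|$. The Cauchy--Schwarz inequality gives $Ee^{Y_Q}\le1+Cd^{-3/2}\le1+1/d$. The $Y_Q$ are independent, and at most $d$ blocks contain nodes. Therefore $P\{\sum_QY_Q>\kappa+1\}\le e^{-\kappa}\le\eps$.
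\end{proof}

\section{Proof of Theorem \ref{thm:cmc}}\label{app:cmc}

We use the following case of Finner's inequality \cite{finner}. Suppose that each event $O_j$ is determined by a subset of a finite family of independent variables, and that each variable belongs to at most $\nu$ of the subsets. Then
\begin{equation}\label{eq:finner}
P\Big\{\bigcap_jO_j\Big\}\le\prod_jP\{O_j\}^{1/\nu}.
\end{equation}

\begin{proof}
\emph{Step 1: parameters.} Apply Theorem~\ref{thm:insens}(b) with $K_0=Cd^3\sqrt\kappa$. If any reserve is lowered, then on the event in that theorem the new network is feasible, and $\|x\|_\infty\le K_0$ by Theorem~\ref{thm:lp}(e). So $\alpha$ changes by at most $\eps$, and we may assume that $b_i\le N^{O(1)}$. Choose an integer $K=N^{O(1)}$ such that $\|z\|_\infty<K$ whenever $z$ is finite and $\|\xi\|_\infty\le C\sqrt{d\kappa}$.

Let $1/h=N^{O(1)}$ be a large integer. There are symmetric matrices $J$ and $W$ of range $O(\log^2N)$ with $\|J-\Sigma^{-1}\|\le h$ and $\|W^2-\Sigma\|\le h$. To get them, truncate $\Sigma$ to a matrix $\Sigma_0$ of range $O(\log N)$. Then keep $O(\log N)$ terms of the series for the inverse and the square root in powers of $I-\Sigma_0/(2C_0)$.

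Take $h$ small enough that the following hold. The density \eqref{eq:density} is within a factor $e^{\pm\delta/100}$ of $h^{-d}\psi(\lambda)$ throughout the cell of $\lambda$, whether the covariance is $\Sigma$ or $W^2$. The Gaussian factor in $\psi$ changes by at most a factor of $2$ between touching cells. Finally, $dh\le\delta/(12\sqrt{C_0d\kappa})$.

We have $L\le\sum_i\lambda_i^+\le L+dh$, and the sum vanishes if $L=0$. Theorem~\ref{thm:insens}(a), with $k'=(k-dh)^+$, therefore gives
\begin{equation}\label{eq:disc}
|\beta_0+\beta-\alpha|\le\delta\alpha/3+2\eps .
\end{equation}
If $d$ is bounded, we compute $\beta$ by direct summation. Otherwise put $\eta=\delta h/(Cd^2)$ with $C$ large, and apply Theorem~\ref{thm:local}. Its proof allows us to take $w$ larger than the range of $J$ plus $2$.

\emph{Step 2: the cost of a replication.} Fix a cut and frozen loads $\lambda_R$ for which it is admissible. Consider any completion $\lambda$, and write $S=S(\lambda)$. If $M\ne\emptyset$, admissibility implies $S\ne V$.

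Remove the nodes of $M\cap S$ one at a time. By Theorem~\ref{thm:lp}(e), $\det(I-A_S)$ equals $\det(I-A_{S\setminus M})$ times a product of at most $d$ escape probabilities, each at least $1/(Cd)$. The first $w$ steps of the chain from a node of $M$ stay in $R$. So by admissibility, $\lambda_R$ determines each escape probability up to an additive error $\eta$. The product is thus the same for all completions, up to a factor $e^{\pm\delta/100}$. We use $\det(I-A_{S\setminus M})$ in place of $\det(I-A_S)$. This changes $T_{j,F}$ and the conditional law in step 3 of the algorithm by factors of at most $e^{\pm\delta/50}$.

Expand the new determinant by Theorem~\ref{thm:lp}(d). A node now carries one of $N^{O(1)}$ labels, consisting of a load, a parent and a depth. The labels on $M$ are fixed, with depth $0$. Enumerate the labels on $F$ and on the nodes outside $M$ that lie within distance $1$ of $H_j$. There are $\Ot(\kappa/q)$ such nodes.

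No remaining factor couples free variables in different boxes. Indeed, the parent constraints have range $1$, the Gaussian factors have range at most $w$, and all loads on $U_j$ are now fixed. Sweep through the boxes one after another, each along its first coordinate. Remember the running value of $\sum_i\lambda_i^+$ and the labels in the last layer of thickness $w$. That layer has $\Ot(q^{\nu-1})$ nodes. This computes both sums in $T_{j,F}$, and backward sampling carries out step 3 of the algorithm. Even when repeated for all $n_*$ cuts, it takes time
\[
\exp\big(\Ot(q^{\nu-1}+\kappa/q)\big)=\exp\big(\Ot(\kappa^{1-1/\nu})\big).
\]

\emph{Step 3: almost every failure has a useful cut.} We may assume that $\beta>0$. Put
\[
\Gamma=16\big((d+1)^{n_X}/\eps\big)^{2\nu/q}=\exp(\Ot(\kappa/q)).
\]
Let $\cB$ be the set of $\lambda\in\cE$ that have no admissible cut with $T_{j,F}(\lambda)\le\Gamma\beta$. We claim that
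\begin{equation}\label{eq:key}
\psi(\cB)\le4\eps .
\end{equation}
In this step we take $\xi=WZ$ and use the coupling of Theorem~\ref{thm:local}. Let $z^j$ be the net loads when the blocks of $Z^\circ$ at distance more than $w$ from $U_j$ are set to zero.

Fix a cut, and let $\cA=\{\lambda:T_{j,F}(\lambda)>\Gamma\beta\}$. Since $\sum_\lambda\psi(\lambda)T_{j,F}(\lambda)=\beta$, we have $\psi(\cA)\le1/\Gamma$. Membership in $\cA$ depends only on $\lambda_R$. Call a vector \emph{$\theta$-near} if moving each coordinate in $R$ by at most $\theta$ can make these coordinates round to those of an element of $\cA$. Let $O_{j,F}$ be the event that $z^j$ is $2\eta$-near. By Theorem~\ref{thm:local}(b) and then (a),
\[
P\{O_{j,F}\}\le P\{z^\circ\text{ is $3\eta$-near}\}
\le2P\big\{z\text{ is $3\eta$-near},\ \|z\|_\infty<K,\ \min_iz_i\le-\tfrac1{2C_0}\big\}.
\]

In the last event there are $\lambda\in\cA$ and $R_1\subseteq R$ with the following property. For $i\notin R_1$, $z_i$ lies in the interval of $\lambda_i$. For $i\in R_1$, it lies outside that interval but within $3\eta$ of it. The bound on $\min_iz_i$ ensures that $S(\lambda)\ne V$. Theorem~\ref{thm:lp}(e) then gives
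\[
\det(I-A_{S(z)})\le(Cd)^{|R_1|}\det(I-A_{S(\lambda)}).
\]
So for given $\lambda$ and $R_1$, the density of $z$ is at most $4h^{-d}\psi(\lambda)(Cd)^{|R_1|}$, on a set of volume at most $h^{d-|R_1|}(6\eta)^{|R_1|}$. Summing over $\lambda$ and $R_1$ gives
\begin{equation}\label{eq:one}
P\{O_{j,F}\}\le8\psi(\cA)(1+6Cd\eta/h)^d\le16/\Gamma .
\end{equation}

Now suppose that $z$ rounds to an element of $\cB$ and that $|X|\le n_X$. Since $\sum_j|X\cap U_j|\le\nu n_X$, the pair $(j,X\cap U_j)$ is a cut for at least $q/2$ values of $j$. These cuts are admissible by Theorem~\ref{thm:local}(c), so each has $T_{j,F}>\Gamma\beta$. Also $|z_i-z^j_i|\le2\eta$ on $U_j\setminus X$. Hence $O_{j,X\cap U_j}$ occurs for all these $j$.

Take a union bound over the at most $(d+1)^{n_X}$ possible values of $X$. For a fixed value, the events in question depend on the independent blocks of $Z^\circ$. Each block is used by at most $\nu$ of them, one for each coordinate direction, because parallel hyperplanes are at least $10w$ apart. By \eqref{eq:finner} and \eqref{eq:one}, the probability that $z$ rounds into $\cB$ is at most
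\[
\eps+(d+1)^{n_X}(16/\Gamma)^{q/(2\nu)}=2\eps .
\]
With Step 1 this proves \eqref{eq:key}.

\emph{Step 4: the error.} Let $\lambda\in\cE$ have positive weight and at least one admissible cut. Up to the multiplicative errors in Steps 1 and 2, a replication produces $\lambda$ with probability
\[
\frac1{n_*}\sum_{\text{admissible }(j,F)}\frac{\psi(\lambda)}{T_{j,F}(\lambda)} .
\]
Its contribution to $EY$ is therefore within a factor $e^{\pm\delta/20}$ of $\psi(\lambda)$.

Write $Y=Y_1+Y_2$, where $Y_2=Y\,I\{\lambda\in\cB\}$. Then $0\le Y_1\le2n_*\Gamma\beta$, and \eqref{eq:key} gives
\[
e^{-\delta/20}(\beta-4\eps)\le EY_1\le e^{\delta/20}\beta,\qquad EY_2\le5\eps .
\]
Average $Cn_*\Gamma/\delta^2=\exp(\Ot(\kappa/q))$ replications. Apply Chebyshev's inequality to $Y_1$ and Markov's inequality to $Y_2$. With probability at least $0.8$, the average is within $\delta\beta/9+54\eps$ of $\beta$. Together with \eqref{eq:disc} and the error from capping the reserves, this gives \eqref{eq:goal}. Section~\ref{sec:eff} completes the proof.
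\end{proof}

\section{Proof of Theorem \ref{thm:det}}\label{app:det}

In this appendix two nodes are adjacent if they are at distance at most $1$. Let $\Delta=O(1)$ bound the size of a closed neighborhood. We use the standard fact that a node lies in at most $(e\Delta)^n$ connected sets of size $n$.

We also use the following case of the Koteck\'y--Preiss theorem \cite{kp}. Give each nonempty connected set $B$ a complex weight $\zeta(B)$. Suppose that for every such $B$,
\begin{equation}\label{eq:kp}
\sum_{\widetilde B:\ \mathrm{dist}(B,\widetilde B)\le1}|\zeta(\widetilde B)|\,e^{|\widetilde B|}\le|B| .
\end{equation}
Then the sum of $\prod\zeta(B)$ over all families of connected sets at mutual distances greater than $1$ is nonzero.

\begin{proof}
Put $p=2\exp(-b_{\min}^2/(2C_0))$. By Assumption 3, every $B\subseteq V$ satisfies
\begin{equation}\label{eq:heavy}
P\{r(B)\ge0\}\le(p/2)^{|B|}.
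\end{equation}

\emph{Step 1: reduction to products.} We first choose $K_0=\ell^{O(1)}$ such that
\[
P\{L\le k,\ \|x\|_\infty>K_0\}\le\eps .
\]
If $k\le b_{\min}^{C_0}$, take $K_0=k+1$. This is $\ell^{O(1)}$ because $\alpha\le d\exp(-b_{\min}^2/(2C_0))$. Under Assumption 2, use \eqref{eq:heavy} and a union bound. With probability at least $1-\eps$, every connected $S$ with $r(S)\ge0$ has $O(\kappa)$ nodes, and $\|\xi\|_\infty=O(\sqrt\kappa)$. Theorem~\ref{thm:lp}(b,e) then allows $K_0=C\kappa^4$.

Let $h$ be of order $\delta/(d\sqrt{d\kappa})$, small enough that Theorem~\ref{thm:insens}(a) applies with $k'=(k-dh)^+$. Put
\[
\sigma=P\Big\{\|x\|_\infty\le K_0,\ \sum_ih\lceil x_i/h\rceil\le k\Big\}.
\]
Then $\alpha\le1-\sigma\le(1+\delta/4)\alpha+3\eps$. By Theorem~\ref{thm:insens}(b), capping the reserves at $C(K_0+\sqrt\kappa)$ changes $\sigma$ by at most $\eps$. The capping preserves $b_{\min}\ge b_0$ and the order of $1+\kappa/b_{\min}^2$. From now on $p$ refers to the capped network.

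Let $n_f=1+d\lceil K_0/h\rceil$. By discrete Fourier inversion it suffices to compute $E\prod_if(x_i)$ within $\eps/n_f$ for each of the functions
\[
f(x)=\exp\big(2\pi\mathrm{i}\,n\lceil x/h\rceil/n_f\big)\,I\{x\le K_0\},\qquad0\le n<n_f .
\]
Note that $|f|\le1$, $f(0)=1$, $f(\infty)=0$ and $\log n_f=O(\kappa+\log\ell)=O(\ell)$.

\emph{Step 2: a zero-free polynomial.} Define
\[
G(B)=E\prod_if(x_i^B),\qquad\omega(B)=\sum_{\widetilde B\subseteq B}(-1)^{|B\setminus\widetilde B|}G(\widetilde B).
\]
Since $A$ and $\Sigma$ have range $1$, both $G$ and $\omega$ are multiplicative over connected components.

Suppose that $r(B)<0$. By Theorem~\ref{thm:lp}(a,b), $x^B_i=0$ for some $i\in B$. By monotonicity, $x_i^{\widetilde B}=0$ for all $\widetilde B\subseteq B$. Minimality then gives $x^{\widetilde B}=x^{\widetilde B\setminus\{i\}}$. So on this event the terms of the alternating sum cancel in pairs, before expectations are taken. With \eqref{eq:heavy} we obtain $|\omega(B)|\le p^{|B|}$.

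For $U\subseteq V$ put
\begin{equation}\label{eq:xi}
\Xi_U(\tau)=\sum_{B\subseteq U}\omega(B)\tau^{|B|}=\sum_{B\subseteq U}G(B)\,\tau^{|B|}(1-\tau)^{|U\setminus B|}.
\end{equation}
We want $G(V)=\Xi_V(1)$. Let $\rho=1/(2e^2\Delta^2p)$, and choose $b_0$ so large that $\log\rho\ge b_{\min}^2/(4C_0)\ge1$. For $|\tau|\le\rho$, the weights $\omega(B)\tau^{|B|}$ make the left side of \eqref{eq:kp} at most $\Delta|B|\sum_{n\ge1}(2\Delta)^{-n}\le|B|$. So $\Xi_V$ has no zero in this disc.

The polynomial $\Xi_V$ has degree at most $d$ and constant term $1$. Hence the $n$th Taylor coefficient of $\log\Xi_V$ has modulus at most $d\rho^{-n}$. Since $|G(V)|\le1$, the first $m=O(1+\ell/b_{\min}^2)$ coefficients determine $G(V)$ to the required accuracy.

These coefficients are local. To see this, give each node its own variable $\tau_i$. By multiplicativity, every monomial of $\log\Xi_U$ has connected support. Write $\log\Xi_V$ as the sum over $i$ of $\log\Xi_{\{1,\dots,i\}}-\log\Xi_{\{1,\dots,i-1\}}$. Up to degree $m$, the $i$th term is unchanged if both sets are intersected with the ball of radius $m$ around $i$.

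So we need only the first $m$ coefficients of $\Xi_U$ for $2d$ sets $U$ with $|U|=O(m^\nu)$. These coefficients are bounded by $2^{|U|}$, and passing to the logarithm magnifies errors by at most $\exp(m^{O(1)})$. In the second sum of \eqref{eq:xi} only sets with $|B|\le m$ matter. It is enough to approximate each such $G(B)$ within $e^{-\Theta}$, for a suitable $\Theta=\ell^{O(1)}$.

\emph{Step 3: finitely many labels.} By \eqref{eq:density} and Fourier inversion of $\varphi_B$,
\[
G(B)=\int\prod_{i\in B}f(z_i^+)\,\det(I-A_{S(z)})\int\exp\Big(\mathrm{i}\,u'(z-A_B'z^++b_B)-\tfrac12u'\Sigma_Bu\Big)\frac{du}{(2\pi)^{|B|}}\,dz .
\]
Restrict first $z$ and then $u$ to $[-K_1,K_1]^B$, where $K_1\ge K_0+2\max_ib_i$. Since $z_i\ge\xi_i-b_i$ and the determinant lies in $[0,1]$, the error is at most $(CK_1)^m\exp(-K_1^2/C)$. This is small enough for some $K_1=\ell^{O(1)}$.

On each orthant in $z$, the exponential extends to an entire function of $(z,u)$. It is bounded by $\exp(CmK_1^2)$ when all variables have modulus at most $2K_1$. So on the region of integration, its Taylor polynomial of total degree less than $n_1$ has error at most $2^{1-n_1}\exp(CmK_1^2)$.

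Replace the exponential by its tensor-product interpolant at $n_1$ interior Chebyshev points for each variable. Use the interval $[0,K_1]$ or $[-K_1,0]$ for $z_i$, and $[-K_1,K_1]$ for $u_i$. Interpolation reproduces the Taylor polynomial and has norm at most $n_1^{2m}$. The error in $G(B)$ is therefore at most
\[
(2K_1)^{2m}(1+n_1^{2m})\,2^{1-n_1}\exp(CmK_1^2),
\]
which is small enough for some $n_1=\ell^{O(1)}$. The integral becomes a finite sum. Its weights are products of one-dimensional integrals of polynomials against a step function, which take polynomial time to compute.

Finally, expand the determinant by Theorem~\ref{thm:lp}(d). A node of $U$ is now either absent, with factor $1-\tau$, or present, with factor $\tau$. A present node carries values of $z_i$ and $u_i$ and, if $z_i>0$, a parent and a depth of at most $m$. Modulo $\tau^{m+1}$, our approximation of $\Xi_U$ is a sum over $\ell^{O(1)}$ labels per node. Each term is a product of factors that involve one node or two adjacent nodes.

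\emph{Step 4: shifted cuts.} Put $q=\lceil m^{1/\nu}\rceil$. A node is in \emph{class} $j$ if the integer part of one of its coordinates is congruent to $j$ modulo $q$. Multiply the factor of each present node by a new variable $\tau_j$ for each class $j$ that contains it. We compute with polynomials in $\tau,\tau_0,\dots,\tau_{q-1}$ modulo $\tau^{m+1}$. They have at most $(m+1)^{q+1}$ coefficients.

In every monomial the degrees of the $\tau_j$ add up to at most $\nu m$. So some $\tau_j$ has degree at most $\nu m/q$. For a fixed $j$, we obtain all such coefficients as follows. Enumerate the at most $\nu m/q$ present nodes of class $j$, with their labels. The nodes outside class $j$ fall into boxes of side less than $q$, and no two boxes are adjacent. Sweep each box, remembering the labels of the $O(q^{\nu-1})$ nodes in the last unit layer. This takes time
\[
\ell^{O(q+m/q+q^{\nu-1})}=\ell^{O(m^{1-1/\nu})}.
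\]
Do this for every $j$, read each coefficient from one suitable $j$, and set all $\tau_j=1$.

The number of sets $U$ and functions $f$ is polynomial in $d$, $\ell$ and $1/\delta$. We obtain \eqref{eq:goal} in the stated time, and Section~\ref{sec:eff} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

We use the quasi-linear PCP theorem \cite{dinur}, followed by the linear-size reductions of \cite{py}. Together they give a constant $c>0$ and a polynomial-time map with the following property. A 3-SAT formula with $n$ clauses is sent to a graph of bounded degree on $v\le n(\log n)^{O(1)}$ vertices and an integer $j_0\ge0$. If the formula is satisfiable, some bipartition leaves at most $j_0$ edges uncut. Otherwise every bipartition leaves at least $j_0+cv$ edges uncut.

\begin{proof}
We may assume that $v$ is large, that $j_0=O(v)$ and that the graph has at least $cv$ edges, since other instances are easy to decide. After adding isolated vertices and decreasing $c$, we may also assume that $v=g^{\nu-1}$ for an integer $g$.

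\emph{Step 1: the layout.} Put the vertices on $\{1,\dots,g\}^{\nu-1}\times\{0\}$. Split the edges into $O(1)$ matchings, and view each matching as a permutation of this grid. Every such permutation is a product of $2\nu-3$ permutations that each change a single coordinate. This follows from K\"onig's edge-coloring theorem by induction on the dimension; see \cite{ab}.

Realize the factors in successive horizontal slabs of height $g+1$. In a slab, a curve whose moving coordinate equals $i$ rises to height $i$, moves to its new position, and rises to the top of the slab. After the last slab it descends vertically to its target. Each edge thus becomes a curve of length $\Theta(g)$, and each unit cube meets $O(1)$ straight segments.

Subdivide all curves into the same odd number $\Theta(g)$ of steps, equally spaced along each curve and of length at most $1$. We obtain a graph $\mathcal G$ with $m=\Theta(vg)$ edges, $\Theta(m)$ vertices and bounded density. For a set $S$ of its vertices, let $j(S)$ be the number of uncut edges. Subdivision into odd paths does not change $\min_Sj(S)$. At most $2^vm^j$ sets have $j(S)=j$, since $S$ is determined by the uncut edges and by its original vertices.

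\emph{Step 2: the network.} Let $\theta=\lceil\log v\rceil$ and $k=5\theta m/4$. The vertices of $\mathcal G$ are nodes with reserve $\theta/2$. Their covariance matrix is the identity plus the Laplacian of $\mathcal G$. Give each of them a companion node at the same location, with reserve $\theta m$ and an independent standard normal fluctuation.

For the routing, join each vertex to its companion only, and join two companions if they are at distance at most $1$. Give all these edges capacity $1$. This network is connected. It satisfies Assumptions 1--4 for $C_0$ large enough, its covariance has range $1$, and $b_{\min}\ge b_0$ for large $v$.

If $\|\xi\|_\infty\le\theta m/2$, no companion sheds demand. In that case
\[
L=\sum_{i\in\mathcal G}(\xi_i-\theta/2)^+=\max_S\big(\xi(S)-\theta|S|/2\big).
\]
Let $\alpha_1$ be the probability that this maximum exceeds $k$. Taking all vertices as $S$ shows that $\alpha_1\ge\exp(-O(\theta^2m))$. Since $|\alpha-\alpha_1|\le\exp(-\Omega(\theta^2m^2))$, we have $\alpha=(1+o(1))\alpha_1$.

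\emph{Step 3: the gap.} For nonempty $S$ put $y_S=k+\theta|S|/2$ and $\sigma_S^2=\mathrm{Var}\,\xi(S)=|S|+m-j(S)$. Completing the square gives
\begin{equation}\label{eq:square}
\frac{y_S^2}{2\sigma_S^2}=\frac{3\theta^2m}4+\frac{\theta^2j(S)}2+\frac{\theta^2\big(m/4-|S|/2+j(S)\big)^2}{2\sigma_S^2}.
\end{equation}
Let $\alpha_0=\exp(-3\theta^2m/4-\theta^2j_0/2)$.

If the formula is unsatisfiable, drop the last term of \eqref{eq:square} and take a union bound. For large $v$,
\[
\alpha_1\le e^{-3\theta^2m/4}\sum_{j\ge j_0+cv}2^vm^je^{-\theta^2j/2}
\le\alpha_0\exp\big(-c\theta^2v/2+O(v\log v)\big)\le\alpha_0e^{-c\theta^2v/4}.
\]

If it is satisfiable, choose $S$ with $j(S)\le j_0$. The degrees in $S$ add up to $m+O(v)$, and all but $v$ vertices have degree $2$. Hence $|S|=m/2+O(v)$. The last term of \eqref{eq:square} is then $O(\theta^2v^2/m)=o(\theta^2v)$. The usual lower bound for a normal tail gives $\alpha_1\ge\alpha_0\exp(-o(\theta^2v))$.

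An estimate of $\alpha$ within a factor of $2$ therefore decides satisfiability. In both cases $d=O(v^{\nu/(\nu-1)})$ and $\log(d/\alpha)=O(v^{\nu/(\nu-1)}\log^2v)$. Since $\gamma\nu/(\nu-1)<1$, the running time in the theorem would be $2^{o(n)}$. This contradicts the hypothesis.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ak} Ahn, D., K.-K. Kim. 2018. Efficient simulation for expectations over the union of half-spaces. ACM Transactions on Modeling and Computer Simulation 28(3).

\bibitem{az} Ahn, D., L. Zheng. 2021. Efficient simulation for linear programming under uncertainty. Proceedings of the 2021 Winter Simulation Conference.

\bibitem{ab} Annexstein, F., M. Baumslag. 1990. A unified approach to off-line permutation routing on parallel networks. Proceedings of the 2nd ACM Symposium on Parallel Algorithms and Architectures, 398--406.

\bibitem{baker} Baker, B. S. 1994. Approximation algorithms for NP-complete problems on planar graphs. Journal of the ACM 41 153--180.

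\bibitem{barvinok} Barvinok, A. 2016. Combinatorics and Complexity of Partition Functions. Springer.

\bibitem{bln} Blanchet, J., J. Li, M. K. Nakayama. 2019. Rare-event simulation for distribution networks. Operations Research 67 1383--1396. Theorem numbers refer to the 2017 arXiv version.

\bibitem{dbetal} de Berg, M., H. L. Bodlaender, S. Kisfaludi-Bak, D. Marx, T. C. van der Zanden. 2020. A framework for exponential-time-hypothesis--tight algorithms and lower bounds in geometric intersection graphs. SIAM Journal on Computing 49 1291--1331.

\bibitem{dinur} Dinur, I. 2007. The PCP theorem by gap amplification. Journal of the ACM 54(3), article 12.

\bibitem{en} Eisenberg, L., T. H. Noe. 2001. Systemic risk in financial systems. Management Science 47 236--249.

\bibitem{finner} Finner, H. 1992. A generalization of H\"older's inequality and some probability inequalities. Annals of Probability 20 1893--1901.

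\bibitem{hpr} Helmuth, T., W. Perkins, G. Regts. 2020. Algorithmic Pirogov--Sinai theory. Probability Theory and Related Fields 176 851--895.

\bibitem{ipz} Impagliazzo, R., R. Paturi, F. Zane. 2001. Which problems have strongly exponential complexity? Journal of Computer and System Sciences 63 512--530.

\bibitem{kp} Koteck\'y, R., D. Preiss. 1986. Cluster expansion for abstract polymer models. Communications in Mathematical Physics 103 491--498.

\bibitem{lmpu} Levine, L., M. Murugan, Y. Peres, B. E. Ugurcan. 2016. The divisible sandpile at critical density. Annales Henri Poincar\'e 17 1677--1711.

\bibitem{lp} Lyons, R., Y. Peres. 2016. Probability on Trees and Networks. Cambridge University Press.

\bibitem{omc} Owen, A. B., Y. Maximov, M. Chertkov. 2019. Importance sampling the union of rare events with an application to power systems analysis. Electronic Journal of Statistics 13 231--254.

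\bibitem{py} Papadimitriou, C. H., M. Yannakakis. 1991. Optimization, approximation, and complexity classes. Journal of Computer and System Sciences 43 425--440.

\bibitem{pr} Patel, V., G. Regts. 2017. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. SIAM Journal on Computing 46 1893--1919.

\bibitem{vg} Veach, E., L. J. Guibas. 1995. Optimally combining sampling techniques for Monte Carlo rendering. Proceedings of SIGGRAPH 95, 419--428.

\bibitem{wkt} Wang, Q., A. Katsevich, S. Tong. 2026. Geometry-informed importance sampling for rare events. arXiv:2610.27442.

\bibitem{zbarsky} Zbarsky, S. 2019. Asymptotically faster algorithm for counting self-avoiding walks and self-avoiding polygons. arXiv:1903.04054.

\end{thebibliography}

\end{document}
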